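\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{A Short Convergence Proof for Hybrid Reinforcement Learning in Hard Latency Constrained Resource Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schedulers for deadline-limited traffic must often be learned online from a single trajectory. For this task, Zhang, Liu and Wang introduced the hybrid reinforcement learning algorithm HRL-RSHLC. Their main theorem states that, with a data window of logarithmic length, every limiting point of the algorithm is almost surely a KKT point. We give a short, self-contained proof under their step size conditions. The existing route first establishes almost sure consistency of the surrogate functions and then passes to limiting surrogates. We need neither step. A second-moment bound controls the averaged sampling error, and one telescoping inequality then drives the KKT residual to zero. No martingale convergence or stochastic approximation theorem is used. The proof gives an explicit constant for the window length. It also shows that the gradient estimate of the algorithm targets one half of the gradient, which leaves the KKT points unchanged.
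\end{abstract}

\section{Introduction}

\subsection{Background}

In low latency wireless services, a packet that misses its deadline is worthless. Zhang, Liu and Wang \cite{ZLW} model the scheduling of such packets as an average-cost Markov decision process (MDP). Their algorithm, HRL-RSHLC, mixes a trainable policy with old policies and a domain-knowledge policy. It learns the network parameters and the mixing probabilities by stochastic successive convex approximation (SSCA). Their main theorem \cite[Theorem 1]{ZLW} asserts that all limiting points are almost surely Karush--Kuhn--Tucker (KKT) points, whatever the initial point.

The analysis faces three difficulties. The data come from a Markov chain whose policy keeps changing. Successive gradient estimates share most of their samples. Finally, the update uses a moving average of these estimates, which lags behind the current parameter. This paper handles all three by elementary estimates.

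\subsection{Related Works}

\subsubsection{Proofs through surrogate consistency}
The standard analysis of SSCA \cite{Yang,CSSCA} invokes an averaging lemma of Ruszczy\'nski \cite{Rus} to show that the error of the averaged gradient vanishes almost surely. It then shows that the distance to the surrogate minimizer has lower limit zero, and treats the upper limit by a separate excursion argument. Surrogate consistency is also the basis of the analysis of SCAOPO \cite{SCAOPO}, of HRL-RSHLC \cite{ZLW}, and of the recent Fused-CPRO \cite{Fused}. These are the closest works, and \cite{SCAOPO,Fused} also treat long-term constraints, which do not arise here. The proofs of \cite{ZLW} are in a supplement that we have not seen, so our comparison relies on the outline in its main text.

\subsubsection{Proofs through Lyapunov functions}
Adding a squared tracking error to the objective is a known device for momentum methods \cite{GRW,CO}. So is the separation of the momentum error into noise and lag \cite{LGY}. We borrow both. Conditioning on a slightly earlier time and comparing with a frozen policy comes from \cite{BRS,ZXL}. Proving that a squared gradient norm converges by summing its increments is done, in expectation and without constraints, in \cite[Section 4.3]{BCN}. Complexity bounds for constrained first-order methods with dependent data are obtained through Moreau envelopes in \cite{AL}.

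\subsection{Contributions}

\begin{itemize}
\item \textbf{A proof without surrogate consistency:} The only probabilistic conclusion we need is that one nonnegative series has finite expectation. The rest is a deterministic telescoping argument. The averaging lemma, the analysis of the function value estimate, the limiting surrogates and the excursion argument all disappear.
\item \textbf{The mean of the gradient estimate:} The estimate in \cite{ZLW} subtracts a baseline computed from its own window. We show that it therefore targets half of the gradient. The gradient consistency claimed in \cite[Lemma 1]{ZLW} can thus fail, although the theorem holds.
\item \textbf{A precise statement:} We correct a misprinted normalization, spell out the smoothness of the policy networks, and supply the unspecified constant in the window length $O(\log l)$. An example shows that some lower bound on the window is necessary.
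\end{itemize}

Sections \ref{sec:model} and \ref{sec:alg} recall the problem and the algorithm. Section \ref{sec:conv} gives the assumptions and results, and Section \ref{sec:end} concludes. Appendices \ref{app:mean}--\ref{app:thm} contain the entire proof of the main theorem.

\section{System Model and Problem Formulation}\label{sec:model}

In each slot, a base station observes a state $s\in\mathcal S$ (queues and channels) and picks an action $a\in\mathcal A$ (user priority weights). Write $x=(s,a)$. The cost $C(x)$ is minus the total size of the packets completed within their deadlines in that slot, and the next state has law $P(\cdot\mid x)$. The analysis applies to any MDP satisfying Assumption \ref{as:problem} below.

The hybrid policy has density
\[
\pi_\theta=p_0\pi_{\gamma_0}+\sum_{n=1}^{N+1}p_n\pi_n,\qquad \theta=[p;\gamma_0]\in\Theta,
\]
where $p$ is a probability vector and $\pi_1,\dots,\pi_{N+1}$ are fixed. Each component is a Gaussian density normalized on $\mathcal A$. Its mean and positive variances are continuous in $s$, and for $\pi_{\gamma_0}$ they are the outputs of a network with parameter $\gamma_0$. The problem is
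\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}\ J(\theta)=\lim_{T\to\infty}\frac1T\,\E_{\pi_\theta}\sum_{l=0}^{T-1}C(x_l).
\end{equation}
A point $\theta^*\in\Theta$ is a KKT point if $\langle\nabla J(\theta^*),\theta-\theta^*\rangle\ge0$ for all $\theta\in\Theta$.

Since $\sum_np_n=1$, the set $\Theta$ lies in a proper affine subspace. Throughout, gradients are projected orthogonally onto the linear span of $\Theta-\Theta$. This changes neither the KKT points nor the iterates below, because both involve only inner products with differences of points of $\Theta$. Differentiating $\int\pi_\theta(a\mid s)\,da=1$ along $\Theta$ then shows that the score $\psi_\theta(x)=\nabla\log\pi_\theta(a\mid s)$ is centered:
\begin{equation}\label{eq:center}
\int\psi_\theta(s,a)\,\pi_\theta(a\mid s)\,da=0.
\end{equation}

\section{The HRL-RSHLC Algorithm}\label{sec:alg}

\subsection{Summary of the Algorithm}

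The algorithm starts from any $\theta^0\in\Theta$, with any initial averages and stored data. In slot $l$ it draws $a_l\sim\pi_{\theta^l}(\cdot\mid s_l)$, forms the estimates $\bar J^l$ and $\bar g^l$ defined below, and averages them:
\begin{align}
\tilde J^l&=(1-\chi_l)\tilde J^{l-1}+\chi_l\bar J^l,\nonumber\\
\tilde g^l&=(1-\chi_l)\tilde g^{l-1}+\chi_l\bar g^l.\label{eq:avg}
\end{align}
It then minimizes the surrogate
\begin{equation}\label{eq:sur}
\tilde J^l+\langle\tilde g^l,\theta-\theta^l\rangle+\varsigma\|\theta-\theta^l\|^2
\end{equation}
over $\Theta$, where $\varsigma>0$, and moves toward the minimizer $\theta^l+d_l$. With $\Pi$ denoting Euclidean projection onto $\Theta$,
\begin{equation}\label{eq:update}
d_l=\Pi\Big(\theta^l-\frac{\tilde g^l}{2\varsigma}\Big)-\theta^l,\qquad
\theta^{l+1}=\theta^l+\eta_ld_l.
\end{equation}
For $\eta_l\le1$, convexity keeps $\theta^{l+1}$ in $\Theta$, so the extra projection of $p$ in \cite{ZLW} has no effect.

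\subsection{Estimation of $\bar J^l$ and $\bar g^l$}

Let $L=L_l\ge1$ be the deterministic window parameter, and let $y_r=x_{l-2L+r}$, $1\le r\le2L$, be the latest $2L$ samples. Then
\begin{align}
\bar J^l&=\frac1{2L}\sum_{j=1}^{2L}C(y_j),\label{eq:Jbar}\\
\bar g^l&=\frac1L\sum_{r=1}^{L}\psi_{\theta^l}(y_r)\sum_{j=r}^{r+L-1}\big(C(y_j)-\bar J^l\big).\label{eq:gbar}
\end{align}
We write $\bar g^l=g_L(\theta^l,y)$. In \cite{ZLW}, the factor in \eqref{eq:Jbar} is printed as $1/L$. This is a misprint: the quantity is described there as a sample average, and the same formula in \cite{SCAOPO} has $1/(2L)$. Remark \ref{rem:baseline} covers the variant of \cite{SCAOPO}, which subtracts $\tilde J^l$ in \eqref{eq:gbar}.

\section{Convergence Analysis}\label{sec:conv}

Below, $K$ is a positive deterministic constant that may change from line to line. It does not depend on $l$, $L$ or $\theta$. Estimates indexed by $l$ hold beyond a fixed deterministic index.

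\subsection{Key Assumptions}

\subsubsection{The problem}

\begin{assumption}[Problem structure]\label{as:problem}\leavevmode
\begin{enumerate}
\item There are $\lambda>0$ and $\rho\in(0,1)$ such that, under any $\pi_\theta$ and from any initial state, the law of $s_k$ is within $\lambda\rho^k$ of the stationary law $\mu_\theta$ in total variation.
\item $\Theta$ is compact and convex, and the network outputs are bounded.
\item $C$ and the first two derivatives of $J$ are bounded.
\item The policy is Lipschitz in $\theta$, in the sense of \eqref{eq:score}.
\item $\mathcal S$ and $\mathcal A$ are compact subsets of Euclidean spaces.
\end{enumerate}
\end{assumption}

This is Assumption 1 of \cite{ZLW}, with item 4 made precise. The estimate \eqref{eq:gbar} differentiates the network, so it presupposes smoothness that \cite{ZLW} does not list. We take the activations to be twice continuously differentiable, as in the $\tanh$ networks named in \cite{SCAOPO}. The first two $\theta$-derivatives of $\log\pi_\theta$ are then continuous on a compact set. Hence, uniformly in $x$,
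\begin{equation}\label{eq:score}
\|\psi_\theta(x)\|\le K,\qquad\|\psi_\theta(x)-\psi_{\theta'}(x)\|\le K\|\theta-\theta'\|.
\end{equation}
Nothing else about the policy class is used. Since $\nabla\pi_\theta=\pi_\theta\psi_\theta$, we also have
\begin{equation}\label{eq:TV}
\int|\pi_\theta(a\mid s)-\pi_{\theta'}(a\mid s)|\,da\le K\|\theta-\theta'\|.
\end{equation}

\subsubsection{The step sizes}

As in Algorithm 1 of \cite{ZLW}, the step sizes are given positive nonincreasing sequences. They obey Assumption 2 of that paper.

\begin{assumption}[Step sizes]\label{as:step}\leavevmode
\begin{enumerate}
\item $\chi_l\to0$, $1/\chi_l=O(l^\kappa)$ for some $\kappa\in(0,1)$, $\sum_l\chi_l/l<\infty$, $\sum_l\chi_l^2<\infty$, and
\[
\sum_l\chi_l\log^2l\sum_{l-\log l\le k\le l}\eta_k<\infty.
\]
\item $\eta_l\to0$, $\sum_l\eta_l=\infty$ and $\sum_l\eta_l^2<\infty$.
\item $\eta_l/\chi_l\to0$.
\end{enumerate}
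\end{assumption}

By monotonicity, $l\eta_l^2\le\sum_k\eta_k^2$, and the inner sum in item 1 is at least $\eta_l\log l$. Therefore
\begin{equation}\label{eq:steps}
\eta_l\le Kl^{-1/2},\qquad\sum_l\eta_l\chi_l\log^3l<\infty.
\end{equation}

\subsection{Convergence of HRL-RSHLC}

Both lemmas below suppose Assumptions \ref{as:problem} and \ref{as:step}, $\eta_0\le1$ and $L_l=O(\log l)$. Put
\[
f=J/2,
\]
which has the same KKT points as $J$. Let $\F_l$ be the history just before $a_l$ is drawn. Thus $s_l$ and $\theta^l$ are $\F_l$-measurable, and $\bar g^l$ is $\F_{l+1}$-measurable. Split the estimation error into bias and noise:
\begin{align*}
b_l&=\E[\bar g^l\mid\F_{l-3L_l}]-\nabla f(\theta^l),\\
\zeta_l&=\bar g^l-\E[\bar g^l\mid\F_{l-3L_l}].
\end{align*}

\begin{lemma}[Bias of the gradient estimate]\label{lem:mean}
Almost surely,
\[
\|b_l\|\le K\beta_l,\qquad\text{where }\ \beta_l=L_l^3\,l^{-1/2}+L_l\,\rho^{L_l}.
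\]
\end{lemma}

The proof is in Appendix \ref{app:mean}. For a sequence $z_l$, define its moving average by $\hat z_l=(1-\chi_l)\hat z_{l-1}+\chi_lz_l$, started from zero at a fixed large index.

\begin{lemma}[Averaged errors]\label{lem:avg}
Almost surely,
\[
\|\hat b_l\|\le K\Big(\frac1l+\max_{l/2<k\le l}\beta_k\Big),\qquad
\sum_l\eta_l\|\hat\zeta_l\|^2<\infty.
\]
\end{lemma}

Appendix \ref{app:avg} proves this lemma. Appendix \ref{app:thm} deduces the main theorem from it, path by path.

\begin{theorem}[Global convergence]\label{thm:main}
Let Assumptions \ref{as:problem} and \ref{as:step} hold, let $\eta_0\le1$, and let $\theta^0\in\Theta$ be arbitrary. Set the window to $L_l=O(\log l)$ with
\begin{equation}\label{eq:window}
\liminf_{l\to\infty}\frac{L_l}{\log l}>\frac1{4\log(1/\rho)}.
\end{equation}
Then, almost surely, every limiting point of $\{\theta^l\}$ is a KKT point of Problem \eqref{eq:problem}.
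\end{theorem}

\begin{remark}[Difference from the earlier analysis]
We never show that $\tilde g^l-\nabla J(\theta^l)\to0$, and in general this is false. By \eqref{eq:split} and \eqref{eq:sum} below, $\tilde g^l-\frac12\nabla J(\theta^l)\to0$ along a subsequence. The two limits are incompatible whenever $\nabla J$ has no zero on $\Theta$. The factor $1/2$ arises because the baseline $\bar J^l$ depends on the actions whose scores it multiplies. The familiar factor $(n-1)/n$ in a sample covariance has the same origin.
\end{remark}

\subsection{Choice of the Window}

In \cite{ZLW}, the window is prescribed as $O(\log l)$ and understood to grow, but no constant is given. Condition \eqref{eq:window} supplies one. It holds for the customary mixing-time choice, $\rho^{L_l}=O(1/l)$.

The prescription cannot be read as an upper bound alone. Take a constant window $L$ and $\mathcal A=[0,1]$. Let the state be $s_l=(a_{l-L},\dots,a_{l-1})$ and the cost be $C(x_l)=a_{l-L}$. Let the component policies ignore the state, let two of the fixed ones have different means, and let $p$ range over the whole simplex. Then $J$ is the $p$-weighted average of the component means. In \eqref{eq:exact} below, only $v_L=\nabla J$ is nonzero, so the stationary mean of the estimate is exactly $-\nabla J/2$. The chain is exactly stationary after $L$ steps. Our proof therefore applies with $f=-J/2$ and without the terms $\rho^L$. Every limiting point has $p$ supported on components of largest mean, so none is a KKT point of \eqref{eq:problem}.

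Windows that grow more slowly than \eqref{eq:window} are covered by the following complement, proved in Appendix \ref{app:slow}. Theorem \ref{thm:main} does not depend on it.

\begin{proposition}[Slowly growing windows]\label{prop:slow}
In Theorem \ref{thm:main}, condition \eqref{eq:window} can be replaced by $L_l\to\infty$ if the set of values of $J$ at KKT points has empty interior.
\end{proposition}

By Sard's theorem applied to each face, this hypothesis holds when $J$ is $C^\infty$ and $\Theta$ is a polytope, such as a simplex times a box. We make no claim when both this hypothesis and \eqref{eq:window} fail.

\section{Conclusions}\label{sec:end}

Convergence of HRL-RSHLC to KKT points follows from a coupling estimate, a second-moment bound and a telescoping sum. Almost sure consistency of the surrogates is unnecessary, because the descent inequality needs only a weighted square sum of the sampling errors to be finite. It would be useful to find an equally short argument for the algorithms with long-term constraints in \cite{SCAOPO,Fused}.

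\appendices

\section{Proof of Lemma \ref{lem:mean}}\label{app:mean}

\emph{Step 1: the gradient.} Fix $\theta$. In Steps 1 and 2, $(x_k)_{k\in\mathbb Z}$ is the stationary chain under $\pi_\theta$, with expectation $\E_\theta$. Put $v_k=\E_\theta[\psi_\theta(x_0)C(x_k)]$ and, for $k\ge0$,
\[
q_k(x)=\E_\theta[C(x_k)\mid x_0=x]-J(\theta).
\]
Mixing gives $|q_k|\le K\rho^k$. By \eqref{eq:center}, $v_k=0$ for $k<0$, and $v_k=\E_\theta[\psi_\theta(x_0)q_k(x_0)]$ for $k\ge0$. In particular, $\|v_k\|\le K\rho^k$ for $k\ge0$. The policy gradient formula \cite{Sutton} reads
\begin{equation}\label{eq:PG}
\nabla J(\theta)=\sum_{k\ge0}v_k.
\end{equation}

We recall its standard perturbation proof, since the state space is continuous. The bounded function $Q=\sum_{k\ge0}q_k$ satisfies
\[
Q(x)=C(x)-J(\theta)+\E_\theta[Q(x_1)\mid x_0=x].
\]
Integrating against the stationary state-action law of $\pi_{\theta'}$ gives
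\[
J(\theta')-J(\theta)=\iint(\pi_{\theta'}-\pi_\theta)(a\mid s)\,Q(s,a)\,da\,\mu_{\theta'}(ds).
\]
This identity holds for every bounded cost. Applied to indicators of sets of states, it shows with \eqref{eq:TV} that $\|\mu_{\theta'}-\mu_\theta\|_{TV}\le K\|\theta'-\theta\|$. By this bound and \eqref{eq:score}, we may replace $\mu_{\theta'}$ by $\mu_\theta$, and $\pi_{\theta'}-\pi_\theta$ by $\pi_\theta\langle\psi_\theta,\theta'-\theta\rangle$, with error $O(\|\theta'-\theta\|^2)$. This proves \eqref{eq:PG}.

\emph{Step 2: a stationary window.} The inner sum in \eqref{eq:gbar} equals
\[
\sum_{j=r}^{r+L-1}C(y_j)-\frac12\sum_{j=1}^{2L}C(y_j).
\]
For a stationary window $y$, it follows that
\begin{equation}\label{eq:exact}
\E_\theta\,g_L(\theta,y)=\frac1L\sum_{r=1}^L\Big(\sum_{k=0}^{L-1}v_k-\frac12\sum_{k=0}^{2L-r}v_k\Big).
\end{equation}
Both sums over $k$ are within $K\rho^L$ of $\nabla J(\theta)$. Hence \eqref{eq:exact} is within $K\rho^L$ of $\nabla f(\theta)$.

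\emph{Step 3: the actual window.} Let $L=L_l$, $t=l-3L\ge l/2$ and $\delta=Ll^{-1/2}$. Since $\Theta$ is bounded, \eqref{eq:update} and \eqref{eq:steps} give $\|\theta^k-\theta^t\|\le K\delta$ for $t\le k\le l$.

Condition on $\F_t$, and run a second trajectory from $s_t$ under the fixed policy $\pi_{\theta^t}$. While the two trajectories agree, \eqref{eq:TV} lets us couple their next actions to differ with probability at most $K\delta$. If the actions agree, we use the same next state. The trajectories thus agree through slot $l$, except with probability at most $KL\delta$.

The second trajectory makes $L+1$ transitions before the window begins. By mixing, the conditional law of the actual window is therefore within $K(L\delta+\rho^L)$, in total variation, of the stationary law under $\pi_{\theta^t}$.

By \eqref{eq:score}, $g_L$ is bounded by $KL$ and is $KL$-Lipschitz in $\theta$. In $\E[g_L(\theta^l,y)\mid\F_t]$, first replace $\theta^l$ by $\theta^t$, and then replace the window by a stationary one. Apply Step 2, and finally replace $\nabla f(\theta^t)$ by $\nabla f(\theta^l)$. The four errors add up to
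\[
\|b_l\|\le KL\delta+KL(L\delta+\rho^L)+K\rho^L+K\delta\le K\beta_l.
\]
This proves the lemma. \hfill$\blacksquare$

\begin{remark}\label{rem:baseline}
If \eqref{eq:gbar} subtracts $\tilde J^l$ instead of $\bar J^l$, both lemmas hold with $f=J$, and Theorem \ref{thm:main} follows as before. Indeed, $\tilde J^l$ is bounded, and $\chi_l\le Kl^{-1/2}$ as in \eqref{eq:steps}, so $|\tilde J^l-\tilde J^{t-1}|\le K\delta$. In Step 3 we may thus replace the baseline by the $\F_t$-measurable $\tilde J^{t-1}$, with error $KL\delta$. By \eqref{eq:center}, a constant baseline contributes nothing to the stationary mean, so the second sum over $k$ in \eqref{eq:exact} is absent.
\end{remark}

\section{Proof of Lemma \ref{lem:avg}}\label{app:avg}

Let $z$ be $b$ or $\zeta$, so that $\|z_k\|\le K\log k$. Unrolling the average back to $n=\lfloor l/2\rfloor$ gives
\[
\hat z_l=\sum_{k=n+1}^l\omega_kz_k+\hat z_n\prod_{k=n+1}^l(1-\chi_k),
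\]
where $\omega_k=\chi_k\prod_{j=k+1}^l(1-\chi_j)$. These deterministic weights satisfy $0\le\omega_k\le\chi_n$ and $\sum_k\omega_k\le1$. The product multiplying $\hat z_n$ is at most $\exp(-l^{1-\kappa}/K)$, and $\|\hat z_n\|\le K\log l$. The last term therefore has norm at most $K/l$. The bound on $\hat b_l$ now follows from Lemma \ref{lem:mean}.

If $j<k-3L_k$, then $\zeta_j$ is $\F_{k-3L_k}$-measurable, so $\E\langle\zeta_j,\zeta_k\rangle=0$. Thus each $\zeta_k$ in the sum is correlated with at most $K\log l$ of the terms, and
\begin{align*}
\E\|\hat\zeta_l\|^2&\le K\log^2l\sum_{|j-k|\le K\log l}\omega_j\omega_k+Kl^{-2}\\
&\le K\chi_n\log^3n+Kl^{-2}.
\end{align*}
We have $\eta_l\le\eta_n$, and each $n$ arises from two values of $l$. Hence \eqref{eq:steps} gives $\E\sum_l\eta_l\|\hat\zeta_l\|^2<\infty$, and the series is finite almost surely. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

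Let $w_l=\hat b_l+\hat\zeta_l$, which is the moving average of $\bar g^l-\nabla f(\theta^l)$. By \eqref{eq:window}, $\beta_l\le Kl^{-\alpha}$ for some $\alpha\in(1/4,1/2)$. Lemma \ref{lem:avg} and $\eta_l\le Kl^{-1/2}$ then give, almost surely,
\begin{equation}\label{eq:w}
\sum_l\eta_l\|w_l\|^2<\infty.
\end{equation}
Fix a sample path on which \eqref{eq:w} holds.

\emph{Step 1: telescoping.} Define the lag
\[
e_l=\tilde g^{l-1}-w_{l-1}-\nabla f(\theta^l).
\]
Subtracting the recursion for $w_l$ from \eqref{eq:avg} yields
\begin{align}
\tilde g^l&=\nabla f(\theta^l)+(1-\chi_l)e_l+w_l,\label{eq:split}\\
e_{l+1}&=(1-\chi_l)e_l+\nabla f(\theta^l)-\nabla f(\theta^{l+1}).\label{eq:lag}
\end{align}
For $0<\chi\le1$, convexity gives $\|(1-\chi)e+u\|^2\le(1-\chi)\|e\|^2+\|u\|^2/\chi$. Since $\nabla f$ is Lipschitz,
\begin{equation}\label{eq:e}
\|e_{l+1}\|^2\le(1-\chi_l)\|e_l\|^2+K\frac{\eta_l^2}{\chi_l}\|d_l\|^2.
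\end{equation}

The surrogate \eqref{eq:sur} is no larger at $\theta^l+d_l$ than at $\theta^l$, so $\langle\tilde g^l,d_l\rangle\le-\varsigma\|d_l\|^2$. By \eqref{eq:split} and Young's inequality,
\[
\langle\nabla f(\theta^l),d_l\rangle\le-\frac\varsigma2\|d_l\|^2+\frac{\|e_l\|^2+\|w_l\|^2}\varsigma.
\]
Insert this into
\[
f(\theta^{l+1})\le f(\theta^l)+\eta_l\langle\nabla f(\theta^l),d_l\rangle+K\eta_l^2\|d_l\|^2
\]
and add \eqref{eq:e}. For $V_l=f(\theta^l)+\|e_l\|^2$, the result is
\begin{align*}
\frac{V_{l+1}-V_l}{\eta_l}\le{}&-\Big(\frac\varsigma2-K\eta_l-K\frac{\eta_l}{\chi_l}\Big)\|d_l\|^2\\
&-\Big(\frac{\chi_l}{\eta_l}-\frac1\varsigma\Big)\|e_l\|^2+\frac{\|w_l\|^2}\varsigma.
\end{align*}
Both parentheses eventually exceed $\varsigma/4$. Writing $D_l=\|d_l\|^2+\|e_l\|^2+\|w_l\|^2$ and $K_1=1/\varsigma+\varsigma/4$, we obtain
\begin{equation}\label{eq:descent}
V_{l+1}\le V_l-\frac\varsigma4\eta_lD_l+K_1\eta_l\|w_l\|^2.
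\end{equation}
Since $V_l\ge\min_\Theta f$, summing and using \eqref{eq:w} gives
\begin{equation}\label{eq:sum}
\sum_l\eta_lD_l<\infty.
\end{equation}

\emph{Step 2: the KKT residual.} Let
\[
R(\theta)=\Big\|\Pi\Big(\theta-\frac{\nabla f(\theta)}{2\varsigma}\Big)-\theta\Big\|,\qquad R_l=R(\theta^l).
\]
By the variational characterization of $\Pi$, the zeros of $R$ are exactly the KKT points. Since $\Pi$ is nonexpansive, $R$ is Lipschitz, and \eqref{eq:update} and \eqref{eq:split} give
\[
R_l\le\|d_l\|+\frac{\|e_l\|+\|w_l\|}{2\varsigma},\qquad
|R_{l+1}-R_l|\le K\eta_l\|d_l\|.
\]
Consequently,
\begin{equation}\label{eq:R}
R_l^2\le KD_l,\qquad|R_{l+1}^2-R_l^2|\le K\eta_lD_l.
\end{equation}
By \eqref{eq:sum}, the second bound shows that $R_l^2$ converges, and the first shows that $\sum_l\eta_lR_l^2<\infty$. Since $\sum_l\eta_l=\infty$, the limit is zero. By continuity, $R$ vanishes at every limiting point of $\{\theta^l\}$. \hfill$\blacksquare$

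\section{Proof of Proposition \ref{prop:slow}}\label{app:slow}

We adapt the usual use of a weak Sard condition in stochastic approximation \cite{Benaim}. The relations \eqref{eq:lag}, \eqref{eq:descent} and \eqref{eq:R} did not use \eqref{eq:window}. Fix a path on which Lemma \ref{lem:avg} holds. Since $L_l\to\infty$, we have $\hat b_l\to0$. Also $e_l\to0$, because \eqref{eq:lag} gives $\|e_{l+1}\|\le(1-\chi_l)\|e_l\|+o(\chi_l)$ and $\sum_l\chi_l=\infty$.

For $\epsilon\ge0$, put
\[
U_l=V_l+\epsilon R_l^2+2K_1\sum_{k\ge l}\eta_k\|\hat\zeta_k\|^2.
\]
Then $U_l=f(\theta^l)+\epsilon R_l^2+o(1)$, so $U_l$ is bounded and $U_{l+1}-U_l\to0$. For all sufficiently small $\epsilon\ge0$, \eqref{eq:descent} and \eqref{eq:R} give
\begin{equation}\label{eq:U}
U_{l+1}\le U_l-\eta_l\big(R_l^2/K-o(1)\big).
\end{equation}

Suppose that $U_l$ does not converge. Choose $u$ strictly between its lower and upper limits such that $f\ne u$ at every KKT point. There are infinitely many $l$ with $U_l\le u<U_{l+1}$. Along these indices $U_l\to u$, and $R_l\to0$ by \eqref{eq:U}. A limiting point of the corresponding iterates is then a KKT point with $f=u$, a contradiction.

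Thus $U_l$ converges both for $\epsilon=0$ and for some $\epsilon>0$, so $R_l^2$ converges. A positive limit would force $U_l\to-\infty$ in \eqref{eq:U}. Hence $R_l\to0$. \hfill$\blacksquare$

\end{document}
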